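\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{Poisson Autoregression with a Threshold on the Intensity: Stability for Every Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Poisson autoregression in which the regime is selected by the lagged intensity as well as by the lagged count. The recursion jumps in its hidden argument, so the intensity is in general neither an irreducible nor a Feller chain. For such recursions, drift and contraction within each regime do not even guarantee a stationary solution. We prove that, when the coefficients are positive, the conditions known for the self-excited threshold model suffice for every value of the threshold and of the other parameters, with no exceptional set. They need only hold above the threshold. The stationary solution is unique and invertible, the counts are geometrically $\beta$-mixing, and the intensity has a H\"older continuous distribution function. With two regimes the stationarity condition is also necessary. The proof rests on a counting argument over scales, which produces an interval of initial values that, with positive probability, the threshold never separates. As an application, we obtain consistent likelihood estimates of all parameters and asymptotically normal estimates of the coefficients.
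\end{abstract}

\section{Introduction}

In an observation-driven model for counts, $Y_t$ is conditionally Poisson with an intensity that is updated by a rule $\lambda_t=f(\lambda_{t-1},Y_{t-1})$. The linear case was developed by \citet{FLO} and \citet{FRT}. The likelihood of such a model is easy to compute, but its stability is hard to establish. From a given initial value the intensity can reach only countably many points, and the theory of irreducible Markov chains is unavailable.

\citet{WLYDL} brought the threshold principle of \citet{Tong} into this setting. Their self-excited threshold Poisson autoregression (SETPAR) switches between two linear recursions according to the size of $Y_{t-1}$. They obtained a unique invariant law by showing that the intensity is a weak Feller chain and an e-chain. Related results are due to \citet{WMH} and \citet{DDM}. Later work has weakened the contraction assumption of \citet{Neumann}. \citet{DN} require contraction in the intensity only, and prove $\beta$-mixing at the rate $\rho^{\sqrt n}$. \citet{DNT} allow random environments, and \citet{LZ} find the exact stationarity region of invertible softplus models, with geometric mixing below the unit root. Switching rules with hysteresis are studied by \citet{MLT}. In all of this work, the recursion may jump as a function of the observations but is continuous as a function of the intensity.

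The state of the system, however, is $\lambda_{t-1}$, and $Y_{t-1}$ is a noisy reading of it. If a regime is meant to describe a period of high risk, it is natural to put the threshold on $\lambda_{t-1}$. This removes the continuity on which the existing arguments depend. Two paths that have shared their counts for $n$ steps are exponentially close, yet they separate at once if the threshold falls between them. To exclude this, one must control the law of the intensity at exponentially small scales around one particular point. The noise has no density, and that law itself depends on the point.

The difficulty is familiar for deterministic piecewise contractions. These are asymptotically periodic for almost every parameter in natural families \citep{NPR}, but exceptional parameters with Cantor attractors exist even when there is a single jump \citep{Bugeaud,LN}. For random maps, the method of \citet{DF} uses monotonicity, and that of \citet{BOS} uses continuity and injectivity on average. Neither set of assumptions is available here.

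We show that the Poisson model has no exceptional parameters. The conditions of \citet{WLYDL}, imposed only above the intensity threshold, imply that all paths synchronize at an exponential rate. To our knowledge this is the first stability theorem for a Poisson autoregression that allows an arbitrary jump in the intensity at an arbitrary location. We use the Poisson process representation of \citet{FRT} and backward iteration as in \citet{DiF}. The practice of following intervals that end at a discontinuity goes back to \citet{Hofbauer}. The new ingredient is Lemma~\ref{lem:key}, which compares the lifetime of such an interval with the number of scales at which it can be cut.

Section~\ref{sec:model} defines the model and states the stability theorem. Section~\ref{sec:est} applies it to estimation, and Section~\ref{sec:disc} lists some open questions. All proofs are in the Appendix.

\section{The model and its properties}\label{sec:model}

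\begin{definition}
Let $\tau>0$ and $r\in\mathbb N=\{0,1,\dots\}$, and let $d_{ij},a_{ij},b_{ij}>0$ for $i,j\in\{1,2\}$. Put
\begin{equation}\label{eq:f}
f(x,y)=d_{ij}+a_{ij}x+b_{ij}y,\qquad i=1+1\{x>\tau\},\quad j=1+1\{y>r\}.
\end{equation}
A process $\{(\lambda_t,Y_t)\}$ is a Poisson autoregression with intensity threshold $\tau$ and count threshold $r$ if
\[
\mathcal L(Y_t\mid\mathcal F_{t-1})=\mathrm{Poisson}(\lambda_t),\qquad \lambda_t=f(\lambda_{t-1},Y_{t-1}),
\]
where $\mathcal F_t=\sigma\{(\lambda_s,Y_s),\,s\le t\}$.
\end{definition}

If the coefficients do not depend on $i$, this is the SETPAR model. If they do not depend on $j$, it is the two-regime model
\begin{equation}\label{eq:two}
\lambda_t=\begin{cases}
d_1+a_1\lambda_{t-1}+b_1Y_{t-1},&\lambda_{t-1}\le\tau,\\
d_2+a_2\lambda_{t-1}+b_2Y_{t-1},&\lambda_{t-1}>\tau .
\end{cases}
\end{equation}

Let $d=\min d_{ij}$. After one step the intensity lies in $\mathsf X=[d,\infty)$, which we take as the state space. Let $N_t$, $t\in\mathbb Z$, be independent Poisson processes of unit rate, and write
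\[
F_t(x)=f(x,N_t(x)),\qquad \Phi_t=F_{t-1}\circ\dots\circ F_0 .
\]
The \emph{trajectory} started at $x$ is $\{\Phi_t(x)\}$, and its counts are $\{N_t(\Phi_t(x))\}$. This realizes the model for all initial values on one probability space.

\begin{theorem}\label{thm:main}
Suppose that
\begin{equation}\label{eq:cond}
a_{21}<1,\qquad a_{22}+b_{22}<1 .
\end{equation}
Whatever the values of $\tau$, $r$ and the other coefficients, there are $C<\infty$, $\rho\in(0,1)$ and $\alpha>0$ for which the following statements hold.
\begin{enumerate}
\item For each $K\ge d$ there is a random time $\T$ with $\pr(\T>n)\le CK\rho^n$ such that, at every time $t\ge\T$, all trajectories started in $[d,K]$ have the same count, use the same regime, and are within $C\rho^{t-\T}$ of each other.
\item The chain $\{\lambda_t\}$ has a unique invariant probability measure $\mu$. It has a finite exponential moment, and for all $x\in\mathsf X$ and $\delta>0$,
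\[
\sup_z\mu[z,z+\delta]\le C\delta^\alpha,\qquad
\sup_z\bigl|\pr(\Phi_n(x)\le z)-\mu(-\infty,z]\bigr|\le Cx\rho^n .
\]
\item The stationary process $\{(\lambda_t,Y_t)\}$ is ergodic, and the $\beta$-mixing coefficients of $\{Y_t\}$ satisfy $\beta(n)\le C\rho^n$.
\item The stationary process is invertible: for every $x\in\mathsf X$,
\[
\lambda_t=\lim_{n\to\infty}f(\cdot,Y_{t-1})\circ\dots\circ f(\cdot,Y_{t-n})(x)\quad a.s.
\]
\end{enumerate}
Conversely, if $a_{22}+b_{22}\ge1$, there is no invariant probability measure.
\end{theorem}

In particular, model \eqref{eq:two} has a stationary solution if and only if $a_2+b_2<1$, and then it has all four properties. Its lower regime is unrestricted, and may have $a_1>1$. Theorem~\ref{thm:main} and the next corollary together contain the stability theorem of \citet{WLYDL}.

\begin{corollary}\label{cor:lln}
Assume \eqref{eq:cond}. If $\phi$ is $\mu$-a.e.\ continuous and $|\phi|$ is bounded by a polynomial, then $n^{-1}\sum_{t=1}^n\phi(\lambda_t)\to\mu(\phi)$ a.s.\ for every initial value.
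\end{corollary}

\begin{remark}
Drift and contraction alone cannot give the theorem. In \eqref{eq:two}, take $\tau=2$, $d_1=2$, $d_2=1$, $a_1=a_2=1/2$, and allow $b_2=0$. After one step every trajectory decreases to $2$, but the point mass at $2$ is not invariant. Hence there is no stationary solution. If $b_1=b_2=0$, the family also contains, up to translation, the maps with Cantor attractors mentioned in the Introduction.
\end{remark}

We close this section with the idea of the proof. Suppose that every interval $I$ of initial values is eventually cut by a discontinuity, and let $h(I)$ be a normalized measure of its lifetime. Suitable counts steer the chain into any interval near $\tau$ at a polynomial cost, and so $h(I)\le C|I|^{-\kappa}$. On the other hand, when the threshold cuts an interval that ends at $\tau$, one of the pieces becomes a shorter interval on the opposite side of $\tau$. This forces lifetimes to grow so quickly that only about $\log h$ scales are available for cuts before lifetime $h$ is reached. Intervals that start at different scales essentially stay at different scales, so most of them miss most of these cuts. They then live longer than the polynomial bound permits.

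\section{Parameter estimation by maximum likelihood}\label{sec:est}

We consider model \eqref{eq:two} with observations $Y_0,\dots,Y_n$. Write $\theta^{(i)}=(d_i,a_i,b_i)$, let $\vartheta\in\mathbb R^6$ collect $\theta^{(1)}$ and $\theta^{(2)}$, and put $\theta=(\tau,\vartheta)$. For a fixed $\tilde\lambda_0>0$, let $\tilde\lambda_t(\theta)$ be computed from \eqref{eq:two} and the data. The log-likelihood is
\[
\tilde\ell(\theta)=\sum_{t=1}^n\{Y_t\log\tilde\lambda_t(\theta)-\tilde\lambda_t(\theta)\}.
\]
Since the threshold variable depends on $\theta$, this function can jump in each of its seven arguments. We maximize it over a fine grid. For a compact set $\Theta\subset(0,\infty)^7$, let
\[
\hat\theta=(\hat\tau,\hat\vartheta)\in\arg\max_{\theta\in\Theta_n}\tilde\ell(\theta),\qquad
\Theta_n=\Theta\cap\delta_n\mathbb Z^7,\quad \delta_n=n^{-\log n}.
\]

\noindent{\sc Assumptions:}
\begin{itemize}
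\item[(A1)] The data come from the stationary solution at an interior point $\theta_0$ of $\Theta$, at which $a_2+b_2<1$, $\theta^{(1)}\ne\theta^{(2)}$ and $d_2+a_2\tau<\tau$.
\item[(A2)] At $\theta_0$, $d_1+a_1\tau+b_1y\ne d_2+a_2\tau+b_2y$ for every $y\in\mathbb N$.
\end{itemize}

\begin{remark}
The last two conditions in (A1) are needed for identification. If $d_2+a_2\tau\ge\tau$, the upper regime is absorbing and the stationary process never visits the lower one. Assumption (A2) says that the recursion does jump at $\tau$.
\end{remark}

\begin{theorem}\label{thm:cons}
Under (A1), almost surely, $\hat\theta\to\theta_0$ and $\hat\vartheta-\vartheta_0=O(n^{-1/2}\log n)$.
\end{theorem}

For a sequence $s=\{s_t\}$ in $\{1,2\}$, define $\lambda_t(\vartheta,s)$ from $\tilde\lambda_0$ by the recursion $\lambda_{t+1}=d_{s_t}+a_{s_t}\lambda_t+b_{s_t}Y_t$. This is a smooth function of $\vartheta$, and we denote its gradient by a dot. Put
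\[
S_n(\vartheta,s)=\sum_{t=1}^n\Bigl(\frac{Y_t}{\lambda_t}-1\Bigr)\dot\lambda_t,\qquad
G_n(\vartheta,s)=\frac1n\sum_{t=1}^n\frac{\dot\lambda_t\dot\lambda_t^\intercal}{\lambda_t}.
\]
Let $s^0_t$ be the true regime and $\hat s_t=1+1\{\tilde\lambda_t(\hat\theta)>\hat\tau\}$ the fitted one. One scoring step, with the fitted regimes held fixed, gives
\[
\bar\vartheta=\hat\vartheta+(n\widehat G)^{-1}S_n(\hat\vartheta,\hat s),\qquad \widehat G=G_n(\hat\vartheta,\hat s).
\]
Let $G=\E(\dot\lambda_t\dot\lambda_t^\intercal/\lambda_t)$, computed at $(\vartheta_0,s^0)$ with the recursion started in the infinite past.

\begin{theorem}\label{thm:an}
Under (A1) and (A2), the number of $t\le n$ with $\hat s_t\ne s_t^0$ is $O(\log^3n)$ a.s. Moreover $G$ is positive definite, $\widehat G\to G$ a.s., and
\[
\sqrt n(\bar\vartheta-\vartheta_0)\xrightarrow{d}N(0,G^{-1}).
\]
\end{theorem}

Thus the hidden regimes are recovered almost perfectly, and standard errors can be computed by the same formula as in the SETPAR model.

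\section{Discussion}\label{sec:disc}

Several questions remain open. The proof of Lemma~\ref{lem:key} uses the fact that there is a single threshold on a scalar intensity. With several such thresholds, or with more lags, intervals at different scales can merge, and we do not know whether exceptional parameters then exist. On the statistical side, we have not treated maximization over all of $\Theta$, and we do not claim that $\bar\vartheta$ is efficient, since the switching times carry further information about the coefficients. The exact rate of $\hat\tau$ should depend on the local behaviour of $\mu$ at $\tau$, and is also unknown.

\section{Appendix}

The symbols $C$, $c$ and $\rho\in(0,1)$ stand for positive constants whose values may change from line to line. Condition \eqref{eq:cond} is assumed everywhere except in the proof of the converse. Put $\underline a=\min a_{ij}$ and $\bar a=\max(a_{21},a_{22})$, both of which are less than $1$. Let $\G_t=\sigma\{N_s,\,0\le s<t\}$, and let $g_y$ be the affine map that agrees with $f(\cdot,y)$ above $\tau$. The transition kernel of $\{\lambda_t\}$ is $\mathbf P$.

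A \emph{filter} is a sequence with $x_{t+1}=f(x_t,Y_t)$, where the $Y_t$ are the counts of some trajectory. When $x_t=\tau$, we allow a filter to use either value of $i$ in \eqref{eq:f}. It \emph{starts in} $[d,K]$ if both it and the driving trajectory do. Every trajectory is a filter.

The \emph{lifetime} $T(I)$ of a bounded open interval $I\subset\mathsf X$ is found by examining $t=0,1,\dots$ in turn.
\begin{itemize}
\item If $\tau\in\Phi_t(I)$, put $T(I)=t$. This is a \emph{threshold cut}.
\item Otherwise, if $N_t$ jumps in $\Phi_t(I)$, put $T(I)=t+\frac12$. This is a \emph{Poisson cut}.
\item Otherwise $F_t$ is affine on $\Phi_t(I)$, and we go on to $t+1$.
\end{itemize}
If no cut occurs, $T(I)=\infty$. The \emph{cut points} are the points of $I$ that are mapped to $\tau$, or to the jumps, respectively. Note that $T(I)$ is a stopping time for $\{\G_t,\,t\in\frac12\mathbb N\}$, and that $T(J)\ge T(I)$ if $J\subset I$.

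\subsection{Proof of Theorem~\ref{thm:main}}

We need five lemmas.

\begin{lemma}\label{lem:basic}
(a) There is a function $\omega$ on $\mathsf X$, bounded away from $0$ and $\infty$, such that $a\,\omega(f(x,y))\le\rho\,\omega(x)$, where $a$ is the slope used at $(x,y)$. Consequently, the product of the slopes used by a filter in $n$ consecutive steps is at most $C\rho^n$, and
\begin{equation}\label{eq:pois}
\pr\{T(I)=t+\tfrac12\}\le C\rho^t|I| .
\end{equation}
(b) There is $s>0$ with the following property. For each $K\ge d$ there are $\G_t$-measurable variables $\Lambda_t$ and $H_t$, which bound respectively all trajectories and all filters started in $[d,K]$, such that
\[
\E e^{4s\Lambda_t}\le Ce^{4s\rho^tK},\qquad H_0\le CK,\qquad \E(H_{t+1}\mid\G_t)\le\rho H_t+C .
\]
\end{lemma}

\begin{proof}
(a) Take $K_1>\tau\max(a_{11},a_{12})$ and $\omega(x)=1/\min(x,K_1)$. The number $u=a\min(x,K_1)$ satisfies $u\le\rho K_1$ and $f(x,y)\ge d+u\ge(1+d/K_1)u$. Hence $u\le\rho\min\{f(x,y),K_1\}$, as required.

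(b) Let $e_t$ be the position of the $(r+1)$th jump of $N_t$, and put $\Xi_t=C\{1+N_t(\tau)+e_t\}$. This variable has an exponential moment. Since $N_t(x)\le r$ implies $x<e_t$,
\[
F_t(x)\le\Xi_t+a_{22}x+b_{22}N_t(x).
\]
The right side increases with $x$. Iterating it from $\Lambda_0=K$ therefore defines a bound $\Lambda_t$ for the trajectories. For small $s$, the Cauchy--Schwarz inequality gives
\[
\E(e^{4s\Lambda_{t+1}}\mid\G_t)\le C\exp\bigl[\Lambda_t\{4sa_{22}+(e^{8sb_{22}}-1)/2\}\bigr]\le Ce^{4s\rho\Lambda_t}.
\]
Jensen's inequality and induction give the first bound. A filter satisfies $x_{t+1}\le\bar ax_t+C(1+Y_t)\le\bar ax_t+C\Lambda_{t+1}$, so $x_t\le C\Lambda'_t$, where $\Lambda'_t=\sum_{k=0}^t\bar a^{t-k}\Lambda_k$. As $\E(\Lambda_{t+1}\mid\G_t)\le\rho\Lambda_t+C$, we may take $H_t$ to be a large multiple of $\Lambda_t+\epsilon\Lambda'_t$ with $\epsilon$ small.
\end{proof}

Call the model \emph{switching} if $g_y(\tau)<\tau$ for some $y$. If it is not switching, trajectories cannot leave $(\tau,\infty)$.

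\begin{lemma}\label{lem:steer}
There is an interval $Z=(\zeta-\eta_0,\zeta+\eta_0)\subset\mathsf X$ with $0<\eta_0<d$, where $\zeta=\tau$ in the switching case and $Z\subset(\tau,\infty)$ otherwise, that has the following property. For each $K$ there is $c_K>0$ such that, for every interval $I\subset Z$ and every integer $q\ge(1+|\log|I||)/c_K$, there is an event in $\G_q$ of probability at least $c_K^q$ on which
\begin{enumerate}
\item every filter started in $[d,K]$ lies in $I$ at time $q$;
\item $T(J)\ge q$ for every open interval $J\subset[d,K]\setminus\{\tau\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If the model is not switching, choose $\zeta>\tau+d$ with $g_0(\zeta)<\zeta$. In both cases there are $y_*$ and $\eta_0<d$ such that $g_{y_*}(\zeta')\le\zeta-\eta_0$, where $\zeta'=\zeta+\eta_0$.

There is $M$ such that every $z\ge\zeta-\eta_0$ equals $g_y(x)$ for some $y$ and some $x\in[\zeta',M]$. Indeed, if $z<g_{r+1}(\zeta')$, use $y_*$. Otherwise use the largest $y>r$ with $g_y(\zeta')\le z$, which gives $x\le\zeta'+b_{22}/a_{22}$. Working backwards from the midpoint $z_q$ of $I$, we obtain $z_1,\dots,z_{q-1}\in[\zeta',M]$ and uniformly bounded counts $y_t$ with $z_{t+1}=g_{y_t}(z_t)$. Fix $y_0$ with $y_0\min b_{ij}\ge M$.

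Now feed $y_0,\dots,y_{q-1}$ into the recursion, from any $x_0\in[d,K]$. Then $x_1\ge z_1>\tau$, and by induction $0\le x_t-z_t\le C_K\bar a^t$ for $1\le t\le q$. Thus $x_t>\tau$ for $1\le t<q$, and $x_q\in I$ for $q$ as stated. All the $x_t$ lie in an interval $[d,C'_K]$ that does not depend on $q$ or $I$. The required event is that $N_t$ equals $y_t$ throughout $[d,C'_K]$ for each $t<q$. Its probability is $\prod_{t<q}e^{-C'_K}d^{y_t}/y_t!$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:key}
There is an open interval $I^*\subset Z$ with $\pr\{T(I^*)=\infty\}>0$.
\end{lemma}

\begin{proof}
If the model is not switching, any sufficiently short interval in $Z$ will do, by \eqref{eq:pois}. Suppose that it is switching and that the lemma is false. By considering rational endpoints, we see that almost surely every open interval in $Z$ has a finite lifetime. For $0<v\le\eta_0$, put $I_v^+=(\tau,\tau+v)$ and $I_v^-=(\tau-v,\tau)$.

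\medskip\noindent\emph{Step 1. A normalized lifetime.}
For open intervals $I\subset Z$, define
\[
\psi_n(I)=\E(1-e^{-T(I)/n}),\qquad
h(I)=\liminf_{n\to\infty}\frac{\psi_n(I)}{\min\{\psi_n(I^+_{\eta_0}),\psi_n(I^-_{\eta_0})\}} .
\]
The denominator is positive because $T(I^\pm_{\eta_0})\ge\frac12$. The functions $h^\pm(v)=h(I_v^\pm)$ are nonincreasing and at least $1$.

Let $\varsigma$ be an integer-valued stopping time, and let the event $B\subset\{\varsigma<\infty\}$ and the interval $J'\subset Z$ be $\G_\varsigma$-measurable. If $T(J)\ge\varsigma$ and $\Phi_\varsigma(J)\subset J'$ on $B$, the strong Markov property and Fatou's lemma give
\begin{equation}\label{eq:super}
\psi_n(J)\ge\E\{\psi_n(J');B\},\qquad h(J)\ge\E\{h(J');B\}.
\end{equation}
Apply the first inequality to $J=I^\pm_{\eta_0}$ and the event of Lemma~\ref{lem:steer}. It follows that, for some $\kappa>0$ and all open intervals $I\subset Z$,
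\begin{equation}\label{eq:poly}
h(I)\le C|I|^{-\kappa}.
\end{equation}

\medskip\noindent\emph{Step 2. The successive cuts.}
For $j\ge1$, let $t_j=T(I^+_{\eta_{j-1}})$, and let $\eta_j$ be the distance from $\tau$ to the nearest cut point of $I^+_{\eta_{j-1}}$. Then $t_j$ increases strictly, and $T(I_v^+)=t_j$ for $\eta_j<v\le\eta_{j-1}$. Also $\eta_j\downarrow0$, since all lifetimes are finite. Let $A_j$ be the slope of $\Phi_{\lfloor t_j\rfloor}$ on $I^+_{\eta_{j-1}}$, and put
\[
u_j=A_j\eta_j,\qquad w_j=A_j(\eta_{j-1}-\eta_j),\qquad \J=\{j\ge1:t_j\in\mathbb N\}.
\]
Thus $\J$ indexes the threshold cuts. For $j\in\J$, the map $\Phi_{t_j}$ sends the inner piece $I^+_{\eta_j}$ onto $I^-_{u_j}$ and the outer piece onto $I^+_{w_j}$. The interval that survives at time $t$ has an image of length at most $C\rho^t$, so
\begin{equation}\label{eq:few}
\E\,\#\{j:j\notin\J\}\le C .
\end{equation}
If a trajectory moves from $x\in Z$ to $\tau$ in one or more steps, with slope product $A$, then $\tau\ge d+Ax$. Hence $A\le\gamma$, where $\gamma=(\tau-d)/(\tau-\eta_0)<1$. Applied to the cut points, this shows that for $i<j$ in $\J$,
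\begin{equation}\label{eq:geo}
A_i\le\gamma,\qquad A_j\le\gamma A_i,\qquad u_j+w_j\le\gamma u_i .
\end{equation}

The same construction applies to the intervals $I_v^-$. We mark its quantities with primes, and build them from an independent copy of $\{N_t\}$. After a threshold cut, the inner piece evolves as $I^-_{u_j}$ does under fresh noise. Therefore, conditionally on $\G_{t_j}$ and on the event $j\in\J$,
\begin{equation}\label{eq:copy}
\Bigl(t_{j+1}-t_j,\ 1-\frac{\eta_{j+1}}{\eta_j},\ w_{j+1}\Bigr)\overset{d}{=}
\Bigl(t'_i,\ \frac{\eta'_i}{u_j},\ u'_i\Bigr),
\quad\text{where }\eta'_i<u_j\le\eta'_{i-1}.
\end{equation}
In particular, $j+1\in\J$ corresponds to $i\in\J'$. Next, $T(I_v^+)\ge t_{j+1}$ whenever $\eta_j\ge v$. By telescoping,
\[
1-e^{-T(I_v^+)/n}\ge\sum_{j\in\J,\ \eta_j\ge v}e^{-t_j/n}\bigl(1-e^{-(t_{j+1}-t_j)/n}\bigr).
\]
Take expectations, normalize and apply Fatou's lemma. Doing the same on the other side, we obtain
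\begin{equation}\label{eq:add}
h^+(v)\ge\E\sum_{j\in\J,\ \eta_j\ge v}h^-(u_j),\qquad
h^-(v)\ge\E\sum_{i\in\J',\ \eta'_i\ge v}h^+(u'_i).
\end{equation}

\medskip\noindent\emph{Step 3. There are few scales with cuts.}
For $\eta_j<v\le\eta_{j-1}$, put $L(v)=-\log(1-\eta_j/v)$. When $I_v^+$ undergoes a threshold cut, its outer piece has relative length $e^{-L(v)}$. We claim that for every integer $m\ge1$,
\begin{equation}\label{eq:loss}
\int_0^{\eta_0}1\{h^+(v)<2^m\}\,\E L(v)\,\frac{dv}{v}\le Cm .
\end{equation}
Since $-\log(1-x)\le x(1-x)^{-1/2}$ on $(0,1)$, the integral of $L(v)/v$ over $(\eta_{j+1},\eta_j]$ is at most $2(1-\eta_{j+1}/\eta_j)^{1/2}$. If this interval contains a point with $h^+<2^m$, then $1\le h^+(\eta_j)<2^m$. It is therefore enough to show that, uniformly in $M\ge1$,
\begin{equation}\label{eq:block}
\E\sum_{j\ge0}1\{\eta_j\in B\}\Bigl(1-\frac{\eta_{j+1}}{\eta_j}\Bigr)^{1/2}\le C,
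\qquad B=\{v:M\le h^+(v)<2M\}.
\end{equation}

Each term is at most $1$. By \eqref{eq:few}, we may discard those with $j\notin\J$ or $j+1\notin\J$. Letting $v$ decrease through $B$ in the first inequality of \eqref{eq:add}, we see that the expected number of $j\in\J$ with $\eta_j\in B$ and $h^-(u_j)\ge M$ is at most $2$.

For the remaining terms, $u_j\le\eta_j$ implies that $u_j$ lies in the interval
\[
U=\{v:h^-(v)<M\le h^+(v)\}.
\]
By \eqref{eq:copy}, their contribution is at most
\[
\E\sum_{i\in\J'}\sum_{j\in\J}1\{u_j\in U\cap(\eta'_i,\eta'_{i-1}]\}\Bigl(\frac{\eta'_i}{u_j}\Bigr)^{1/2}
\le\frac{\E\,\#\{i\in\J':U\cap(\eta'_i,\eta'_{i-1}]\ne\emptyset\}}{1-\sqrt\gamma},
\]
where the sum over $j$ was bounded using \eqref{eq:geo}. Since $U$ is an interval, all but at most one of the indices counted on the right have $\eta'_i\in U$. For such an index, $h^+(u'_i)\ge h^+(\eta'_i)\ge M$. Letting $v$ decrease through $U$ in the second inequality of \eqref{eq:add} shows that their expected number is at most $1$. This proves \eqref{eq:block}, and hence \eqref{eq:loss}.

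\medskip\noindent\emph{Step 4. Different scales do not merge.}
We define a killed Markov chain $\{X_k\}$ on $(0,\eta_0]$ by always following the outer piece. Given $X_k=v$, run $I_v^+$ until it is cut. At a Poisson cut, the chain is killed. At a threshold cut, the outer piece has image $I^+_{X_{k+1}}$, and we continue with that interval. In the notation of Step 2, the transition is
\[
v\mapsto A_j(v-\eta_j),\qquad \eta_j<v\le\eta_{j-1},\quad j\in\J .
\]
In particular, $X_{k+1}\le\gamma X_k$. Fix a window $\mathcal W=(v_0,v_0e^W]\subset(0,\eta_0]$. We start the chain in $\mathcal W$, and we also kill it if its first move would end in $\mathcal W$. We claim that
\begin{equation}\label{eq:occ}
\mathcal O(dx):=\int_{\mathcal W}\sum_{k\ge0}\pr_v(X_k\in dx)\,\frac{dv}{v}\le C\,\frac{dx}{x},
\end{equation}
with $C$ independent of $v_0$ and $W$.

The transition above maps the measure $dv/v$ on $(0,\eta_0]$ to $D(x)\,dx/x$, where
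\[
D(x)=\sum_{j\in\J}\frac{x}{x+u_j}1\{x\le w_j\}.
\]
Let $j^-$ denote the predecessor of $j$ in $\J$. Sums that involve $j^-$ run over those $j\in\J$ which have one. Bound the last nonzero term of $D(x)$ by $1$, and the earlier terms by a geometric series, using \eqref{eq:geo}. This gives
\[
D(x)\le1+C\sum_j\frac{x}{u_{j^-}}1\{x\le w_j\}.
\]
For $l\ge0$, let $\epsilon_l$ be the supremum of $\{\E D(x)-1\}_+$ over the layer $(\gamma^{l+1}v_0,\gamma^lv_0]$. Summing the last bound over the layers yields
\[
\sum_l\epsilon_l\le C\,\E\sum_j\frac{w_j}{u_{j^-}} .
\]
Each ratio is at most $1$, so the terms with $j^-\ne j-1$ have a bounded total expectation by \eqref{eq:few}. By \eqref{eq:copy} and \eqref{eq:geo}, the others contribute at most
\[
\E\sum_{i\in\J'}\sum_{j\in\J}1\{u_j>\eta'_i\}\frac{A'_i\eta'_i}{u_j}\le\frac1{1-\gamma}\,\E\sum_{i\in\J'}A'_i\le C .
\]
Thus $\sum_l\epsilon_l\le C$. Now $\mathcal O(dx)=dx/x$ on $\mathcal W$, and layer $l$ receives mass only from points above $\gamma^lv_0$. If $\mathcal O(dx)\le c_l\,dx/x$ above $\gamma^lv_0$, then $\mathcal O(dx)\le c_l(1+\epsilon_l)\,dx/x$ on layer $l$. Induction on $l$ proves \eqref{eq:occ}.

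\medskip\noindent\emph{Step 5. The contradiction.}
Fix $W$. By \eqref{eq:pois}, the chain is killed by a Poisson cut with probability at most $C\sum_k\gamma^kv_0e^W$. Its first move can end in $\mathcal W$ only if the slope exceeds $e^{-W}$, which requires $T(I^+_{v_0e^W})\le C(1+W)$. But $T(I_v^+)\to\infty$ a.s.\ as $v\to0$. We can therefore fix $v_0$ so small that, from every $v\in\mathcal W$, the chain is never killed with probability at least $1/2$.

Let $L_k$ be the value of $L$ in the step taken from $X_k$, and put
\[
\Sigma=\sum_kL_k1\{h^+(X_k)<2^m\},
\]
the sum being over the states visited while the chain is alive. By \eqref{eq:loss} and \eqref{eq:occ},
\begin{equation}\label{eq:total}
\int_{\mathcal W}\E_v\Sigma\,\frac{dv}v\le C_*m,
\end{equation}
where $C_*$ does not depend on $W$, $v_0$ or $m$.

For $R>0$, let $J_v=(\tau+v-ve^{-R},\tau+v)$. As long as the chain is alive and $L_0+\dots+L_{k-1}\le R$, the first $k$ cuts miss $J_v$, and its image lies in $I^+_{X_k}$. Suppose that the chain is never killed and $\Sigma\le R$. Since $T(J_v)<\infty$ a.s., there must be a first $k$ with $h^+(X_k)\ge2^m$, and $J_v$ is still uncut at that point. Applying \eqref{eq:super} at this stopping time gives
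\[
h(J_v)\ge2^m\{\tfrac12-\pr_v(\Sigma>R)\}.
\]
Integrate this over $\mathcal W$ with respect to $dv/v$. By \eqref{eq:poly}, \eqref{eq:total} and Markov's inequality,
\[
\frac W2\le\frac{C_*m}{R}+CW2^{-m}v_0^{-\kappa}e^{\kappa R}.
\]
Take $m=\lceil2\kappa R\rceil$ and let $R\to\infty$. The last term vanishes, and we obtain $W\le4\kappa C_*$. Since $W$ was arbitrary, this is a contradiction.
\end{proof}

From now on $I^*$ is fixed.

\begin{lemma}\label{lem:sync}
(a) For each $K$ there is an a.s.\ finite time $\T$ at which all filters started in $[d,K]$ lie in a fixed compact subinterval of $I^*$, and from which $I^*$ is never cut.

(b) Let $\pi(K,n,\delta)=\sup_z\pr\{\Phi_n([d,K])\text{ meets }[z,z+\delta]\}$. Then
\[
\lim_{n\to\infty}\lim_{\delta\to0}\pi(K,n,\delta)=0 .
\]
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:basic}, $\E(H_{t+q}\mid\G_t)\le\rho_0H_t+C_0$ for all $q\ge1$, with fixed $\rho_0<1$ and $C_0\ge d$. Put $K_0=2C_0/(1-\rho_0)$. Choose disjoint nondegenerate compact intervals $I_1,\dots,I_M\subset I^*$. Lemma~\ref{lem:steer} provides a common $q$ and disjoint events $B_1,\dots,B_M\in\G_q$ that steer $[d,K_0]$ into these intervals. By passing to subsets, we make their probabilities equal.

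Call a positive multiple $t$ of $q$ a \emph{steering time} if $H_{t-q}\le K_0$ and some $B_i$ occurs for $N_{t-q},\dots,N_{t-1}$. We call $i$ its \emph{label}. At such a time all filters lie in $I_i$. For small $\epsilon$, the variable $V_t=1+\epsilon H_t$ satisfies
\[
\E(V_t1\{t\text{ is not a steering time}\}\mid\G_{t-q})\le\rho V_{t-q}.
\]
This follows from the drift if $H_{t-q}>K_0$, and from $\pr(B_1)>0$ otherwise. Since $\E V_t\le CK$, we obtain
\begin{equation}\label{eq:wait}
\pr\{\text{no steering time in }(n,2n]\}\le CK\rho^n .
\end{equation}

Let $\varsigma_1$ be the first steering time. Given $\varsigma_k$, restart the construction at that time with $K=\sup I^*$, and let $T_k$ be the lifetime of $I^*$ in the restarted system. If $T_k=\infty$, put $\T=\varsigma_k$. Otherwise, let $\varsigma_{k+1}-\varsigma_k$ be the first steering time of the restarted system that exceeds $T_k+q$. The successive attempts are independent and identically distributed, so $\T<\infty$ a.s.\ by Lemma~\ref{lem:key}.

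(b) Given $\varsigma_k$ and all $N_t$ with $t\ge\varsigma_k$, the label at $\varsigma_k$ is uniformly distributed. On $\{\T=\varsigma_k\le n\}$, the images of $I_1,\dots,I_M$ at time $n$ are at least $c\underline a^n$ apart. For smaller $\delta$, at most one of them meets $[z,z+\delta]$. Hence $\lim_{\delta\to0}\pi(K,n,\delta)\le\pr(\T>n)+1/M$, and $M$ is arbitrary.
\end{proof}

In what follows, $\T$ is the time constructed with $M=1$.

\begin{lemma}\label{lem:ball}
With $s$ as in Lemma~\ref{lem:basic}, there is $\alpha>0$ such that
\[
\sup_z\pr\{z\le\Phi_n(x)\le z+\delta\}\le Ce^{sx}(\delta^\alpha+\rho^n).
\]
\end{lemma}

\begin{proof}
We first count the pieces into which an interval is cut. Remove from $I$ every $x$ for which $\Phi_t(x)$ equals $\tau$ or a jump of $N_t$ for some $t<n$. Let $\mathcal N_n(I)$ be the number of remaining components.

Call an open interval \emph{small} if $\int_I\omega\le\epsilon$. By Lemma~\ref{lem:basic}(a), the images of the pieces of a small interval are small. By Lemma~\ref{lem:sync}(a), only finitely many points are ever removed from a bounded interval. Hence the supremum $p$ of $\pr\{T(I)<\infty\}$ over small intervals with endpoint $\tau$ tends to $0$ with $\epsilon$.

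Let $\xi_n$ be the supremum of $\|\mathcal N_n(I)\|_2$ over small intervals, and $\xi_n^\circ$ the supremum over those with endpoint $\tau$. Empty suprema are $0$. We decompose at the first cut. A threshold cut leaves two intervals with endpoint $\tau$, and it cannot occur at time $0$ if $I$ itself has endpoint $\tau$. A Poisson cut with $k$ jumps leaves $k+1$ intervals, and $\E\{(k+1)^2;\text{Poisson cut}\}\le C\epsilon$, as in \eqref{eq:pois}. The strong Markov property and Minkowski's inequality give
\[
\xi_n^\circ\le1+2\sqrt p\,\xi^\circ_{n-1}+C\sqrt\epsilon\,\xi_{n-1},\qquad
\xi_n\le1+2\xi_n^\circ+C\sqrt\epsilon\,\xi_{n-1}.
\]
For small $\epsilon$, induction yields $\xi_n^\circ\le2$ and $\xi_n\le6$ for all $n$. Each $U_k=[d+k,d+k+1)$ is covered by a bounded number of small intervals and points. It thus splits into $R_k$ intervals or points on which every $\Phi_n$ is affine, and $\sup_k\|R_k\|_2\le C$.

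For a measure $\nu$ on $\mathsf X$, put $Q(\nu,\delta)=\sup_ze^{sz}\nu[z,z+\delta]$. In each of these pieces, the preimage of $[z,z+\delta]$ under $\Phi_n$ is an interval of length at most $\delta\underline a^{-n}$. Its $\nu$-mass is therefore at most $e^{-sk}Q(\nu,\delta\underline a^{-n})$. If the preimage is nonempty, then $z\le\Lambda_n$, where $\Lambda_0=d+k+1$. H\"older's inequality with exponents $2,4,4$ and Lemma~\ref{lem:basic}(b) now give, for $n\ge1$,
\[
Q(\nu\mathbf P^n,\delta)\le Q(\nu,\delta\underline a^{-n})\;C\sum_{k\ge0}e^{-s(1-\rho)k}\,\pi(d+k+1,n,\delta)^{1/4}.
\]
By Lemma~\ref{lem:sync}(b) and dominated convergence, there are $n_0$ and $\delta_0$ such that
\[
Q(\nu\mathbf P^{n_0},\delta)\le\tfrac12Q(\nu,\delta\underline a^{-n_0})\qquad\text{for all }\nu\text{ and }\delta\le\delta_0 .
\]
We iterate this, and finish with $Q(\nu,\cdot)\le\int e^{sz}\nu(dz)$ and $\E e^{s\Phi_t(x)}\le Ce^{sx}$. The probability in the lemma is then at most $2^{-j}Ce^{sx}$ whenever $jn_0\le n$ and $\delta\underline a^{-jn_0}\le\delta_0$. Taking $j$ as large as possible completes the proof.
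\end{proof}

\noindent\emph{Proof of part 1.}
Fix $x^*\in I^*$. A threshold cut of $I^*$ at time $n$ requires $|\Phi_n(x^*)-\tau|\le C\rho^n$. Lemma~\ref{lem:ball} and \eqref{eq:pois} therefore give $\pr\{n\le T(I^*)<\infty\}\le C\rho^n$. Together with \eqref{eq:wait}, this shows that the duration of a failed attempt in Lemma~\ref{lem:sync} has an exponential tail. Since $\pr(T_1<\infty)<1$, for small $\epsilon$ we have
\[
\E\{e^{\epsilon(\varsigma_2-\varsigma_1)};T_1<\infty\}<1,\qquad \E e^{\epsilon\varsigma_1}\le CK .
\]
Summing over the number of failed attempts gives $\E e^{\epsilon\T}\le CK$. After $\T$, all trajectories, and indeed all filters, stay in the image of the uncut interval $I^*$. This proves part 1. It also shows that
\begin{equation}\label{eq:close}
\pr\{\text{two filters started in }[d,K]\text{ differ by more than }C\rho^n\text{ at time }n\}\le CK\rho^n .
\end{equation}

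\medskip\noindent\emph{Proof of parts 2--4.}
Put $\lambda_t^{(n)}=F_{t-1}\circ\dots\circ F_{t-n}(d)$. The variable $F_{t-n-1}(d)$ is integrable and independent of the later noise. By \eqref{eq:close} and the Borel--Cantelli lemma, $\lambda_t^{(n)}$ converges a.s.\ to a limit $\lambda_t$. Its law $\mu$ has an exponential moment by Lemma~\ref{lem:basic}(b), and satisfies the H\"older bound by Lemma~\ref{lem:ball}. In particular, $\lambda_t\ne\tau$ a.s. Being independent of $N_t$, the limit is a.s.\ not a jump point of $N_t$ either. Hence $F_t$ is continuous at $\lambda_t$, and $\lambda_{t+1}=F_t(\lambda_t)$.

With $Y_t=N_t(\lambda_t)$ we have a stationary solution. It is ergodic because it is a factor of the i.i.d.\ sequence $\{N_t\}$. Apply \eqref{eq:close} conditionally on $\lambda_0$, with $K=\max(x,\lambda_0)$, and use the H\"older bound. This gives the convergence in part 2, and hence uniqueness.

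Given the past before time $0$, the law of $(Y_n,Y_{n+1},\dots)$ depends only on $\lambda_0$. By part 1, the laws for $\lambda_0=x$ and $\lambda_0=x'$ differ by at most $C(x+x')\rho^n$ in total variation. Integration with respect to $\mu\otimes\mu$ proves part 3. Part 4 follows from the Borel--Cantelli lemma and \eqref{eq:close}, applied to the filter started from $x$ at time $t-n$.

\medskip\noindent\emph{Proof of the converse.}
Let $a_{22}+b_{22}\ge1$, and let $Y$ be Poisson with mean $x$. For $x>\tau$,
\[
\E f(x,Y)-x\ge d_{22}-Cx\,\pr(Y\le r),
\]
and this is positive for all $x$ beyond some $M>\tau$. As $f(x,Y)$ is unbounded, the function $\varphi(x)=(x-M)_+$ satisfies $\mathbf P\varphi>\varphi$ everywhere.

Let $\varphi_\epsilon=(1-e^{-\epsilon\varphi})/\epsilon$. For $x\le M$ we have $\mathbf P\varphi_\epsilon(x)\ge\varphi_\epsilon(x)$. For $x>M$ and small $\epsilon$, comparison with $a_{22}x+b_{22}Y$ gives
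\[
\E e^{-\epsilon f(x,Y)}\le e^{-\epsilon x+\epsilon^2b_{22}^2x/2}+C\epsilon x\,\pr(Y\le r)\le e^{-\epsilon x}+C\epsilon .
\]
Since $\varphi_\epsilon(z)\ge(1-e^{-\epsilon(z-M)})/\epsilon$, with equality for $z>M$, it follows that $\mathbf P\varphi_\epsilon-\varphi_\epsilon\ge-C$ uniformly in small $\epsilon$. An invariant probability measure $\mu$ would satisfy $\mu(\mathbf P\varphi_\epsilon-\varphi_\epsilon)=0$. Letting $\epsilon\to0$, Fatou's lemma would give $\mu(\mathbf P\varphi-\varphi)\le0$, which is impossible. \qed

\subsection{Proof of Corollary~\ref{cor:lln}}

By the ergodic theorem, the empirical distributions of the stationary intensity converge weakly to $\mu$, together with all their moments, almost surely. By part 1 of Theorem~\ref{thm:main}, any other trajectory is asymptotic to the stationary one, so the same holds for it. Weak convergence and uniform integrability give the assertion. \qed

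\subsection{Proof of Theorem~\ref{thm:cons}}

Here $\{\lambda_t\}$ is the true intensity, and the constants in almost sure bounds may be random. The exponential moment, the H\"older bound and the Borel--Cantelli lemma give
\begin{equation}\label{eq:as}
\max_{0\le t\le n}(\lambda_t+Y_t)=O(\log n),\qquad |\lambda_t-\tau_0|\ge t^{-2/\alpha}\ \text{for all large }t .
\end{equation}
Put $\ell_*=\sum_{t=1}^n(Y_t\log\lambda_t-\lambda_t)$.

\medskip\noindent\emph{A grid point with high likelihood.}
Take $\theta_n\in\Theta_n$ with $\theta_n-\theta_0=O(\delta_n)$. Every coordinatewise limit point of $\{\tilde\lambda_t(\theta_n)\}_{t\ge1}$ is a filter for $\theta_0$, because filters may use either branch at $\tau_0$. Apply Lemma~\ref{lem:sync}(a) from time $1$. For large $n$, both $\tilde\lambda_\T(\theta_n)$ and $\lambda_\T$ lie in a fixed compact interval $I'\subset I^*$.

The image of $I'$ at time $t\ge\T$ is compact, avoids $\tau_0$, contains $\lambda_t$, and has length $O(\rho^t)$. By \eqref{eq:as}, its distance from $\tau_0$ is at least $ct^{-2/\alpha}$. As long as $\tilde\lambda_t(\theta_n)$ uses the true regimes and $t\le n$, Lemma~\ref{lem:basic}(a) shows that it stays within $O(\delta_n\log n)$ of this image. Since $\delta_n\log n=o(n^{-2/\alpha})$, induction shows that it does use the true regimes for $\T\le t\le n$. Hence $\tilde\lambda_t(\theta_n)-\lambda_t=O(\rho^t+\delta_n\log n)$ uniformly in $t\le n$, and
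\begin{equation}\label{eq:lik}
\tilde\ell(\hat\theta)\ge\tilde\ell(\theta_n)\ge\ell_*-O(\log n).
\end{equation}

\medskip\noindent\emph{The fitted intensities.}
We use the standard Hellinger argument for a finite class; compare \citet{BC}. Let
\[
D_n(\theta)=\sum_{t=1}^n\bigl\{\tilde\lambda_t(\theta)^{1/2}-\lambda_t^{1/2}\bigr\}^2 .
\]
The Poisson generating function and successive conditioning show that
\[
\E\exp[\{\tilde\ell(\theta)-\ell_*+D_n(\theta)\}/2]=1 .
\]
With probability at least $1-n^{-2}$, therefore, $\tilde\ell(\theta)-\ell_*+D_n(\theta)\le2\log(n^2\#\Theta_n)$ for all $\theta\in\Theta_n$. Since $\log\#\Theta_n=O(\log^2n)$, \eqref{eq:lik} gives
\begin{equation}\label{eq:hell}
D_n(\hat\theta)=O(\log^2n)\quad a.s.
\end{equation}

\medskip\noindent\emph{Identification.}
Put $\Delta_t=\tilde\lambda_t(\hat\theta)-\lambda_t$ and $\epsilon_n=n^{-1/2}\log n$. Under (A1) the model is switching, so $Z$ is a neighbourhood of $\tau_0$. Let $U\subset Z$ be an open interval with rational endpoints, and let $y\in\{0,1\}$. By Lemma~\ref{lem:steer}, $\mu(U)>0$, so the times with $\lambda_t\in U$ and $Y_t=y$ have a positive frequency. By \eqref{eq:hell}, one such time $t<n$ has $|\Delta_t|+|\Delta_{t+1}|=O(\epsilon_n)$. At that time,
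\begin{equation}\label{eq:ident}
f_{\hat\theta}(\lambda_t+\Delta_t,y)=f_{\theta_0}(\lambda_t,y)+O(\epsilon_n).
\end{equation}
If $\theta$ is a limit point of $\hat\theta$, it follows that $f_\theta(\cdot,y)=f_{\theta_0}(\cdot,y)$ on a dense subset of $Z$ for $y=0,1$. For at least one of these $y$, the two branches of $f_{\theta_0}(\cdot,y)$ are different affine functions. Hence $\theta$ has threshold $\tau_0$, and then $\theta=\theta_0$.

Finally, choose intervals $U_1,U_2\subset Z$ on the same side of $\tau_0$, whose closures are disjoint and avoid $\tau_0$. For large $n$, \eqref{eq:ident} with $(U,y)=(U_1,0)$, $(U_2,0)$ and $(U_1,1)$ gives three linear equations for the error in the coefficients of that regime. Their right sides are $O(\epsilon_n)$, and their determinant is bounded away from zero. Hence $\hat\vartheta-\vartheta_0=O(\epsilon_n)$. \qed

\subsection{Proof of Theorem~\ref{thm:an}}

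The constants in Lemma~\ref{lem:basic}(a) are uniform near $\theta_0$. For large $n$, products of $k$ consecutive slopes are therefore at most $C\rho^k$ for $(\hat\vartheta,\hat s)$. The same bound, with a larger $\rho$, holds for $(\vartheta,s^0)$ when $\vartheta$ is near $\vartheta_0$. In both cases, \eqref{eq:as} shows that $\lambda_t(\vartheta,s)$ and its first three derivatives are $O(\log n)$ for $t\le n$.

By \eqref{eq:hell}, $\sum_{t\le n}\Delta_t^2=O(\log^3n)$. The jump in (A2) is affine in $y$, so it is bounded away from zero on $\mathbb N$. Fix a small $\epsilon$. If $n$ is large, $\hat s_t\ne s_t^0$ and $|\Delta_t|\le\epsilon$, then $|\lambda_t-\tau_0|\le2\epsilon$, and the jump forces $|\Delta_{t+1}|\ge\epsilon$. Hence only $O(\log^3n)$ regimes are misclassified.

The difference $e_t=\lambda_t(\hat\vartheta,\hat s)-\lambda_t(\hat\vartheta,s^0)$ satisfies
\[
e_{t+1}=\hat a_{s_t^0}e_t+O(\log n)1\{\hat s_t\ne s_t^0\},
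\]
so $\sum_{t\le n}|e_t|=O(\log^4n)$. The difference of the gradients satisfies the same recursion with an additional term $O(|e_t|)$, and obeys the same bound. Replacing $\hat s$ by $s^0$ thus changes $S_n$ and $nG_n$ by $O(\log^Cn)$.

Now expand around $\vartheta_0$ with $s=s^0$ fixed. At $\vartheta_0$, the intensity and its derivatives differ from their stationary versions by geometrically decaying amounts, and we use the stationary versions below. These have moments of all orders. The derivative of $S_n$ at $\vartheta_0$ is
\[
-nG_n+\sum_{t=1}^n\Bigl(\frac{Y_t}{\lambda_t}-1\Bigr)\Bigl(\ddot\lambda_t-\frac{\dot\lambda_t\dot\lambda_t^\intercal}{\lambda_t}\Bigr),
\]
and the sum is a martingale of order $O_p(\sqrt n)$. The second-order remainder in the expansion of $S_n$ is $O(n\epsilon_n^2\log^Cn)$. Also $\widehat G-G_n(\vartheta_0,s^0)=O(\epsilon_n\log^Cn)$. Consequently, $\widehat G\to G$ a.s.\ by the ergodic theorem, and
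\[
S_n(\hat\vartheta,\hat s)=\sum_{t=1}^n\Bigl(\frac{Y_t}{\lambda_t}-1\Bigr)\dot\lambda_t-n\widehat G(\hat\vartheta-\vartheta_0)+O_p(\log^Cn).
\]

Suppose that $v^\intercal Gv=0$, where $v=(v^{(1)},v^{(2)})$. Then $v^\intercal\dot\lambda_t=0$ a.s.\ for every $t$. The recursion for $\dot\lambda_t$ gives $(1,\lambda_t,Y_t)v^{(i)}=0$ a.s.\ on $\{s_t^0=i\}$. Since the support of $\mu$ contains $Z$, this forces $v=0$. Hence $G$ is positive definite, and
\[
\sqrt n(\bar\vartheta-\vartheta_0)=\widehat G^{-1}\frac1{\sqrt n}\sum_{t=1}^n\Bigl(\frac{Y_t}{\lambda_t}-1\Bigr)\dot\lambda_t+o_p(1).
\]
The summands are stationary, ergodic, square-integrable martingale differences with covariance $G$. The normalized sum of such a sequence converges in law to $N(0,G)$, by \citet{Billingsley} and the Cram\'er--Wold device. The theorem follows. \qed

\begin{thebibliography}{99}

\bibitem[Barron and Cover(1991)]{BC}
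Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1034--1054.

\bibitem[Billingsley(1961)]{Billingsley}
Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. \emph{Proc. Amer. Math. Soc.} 12, 788--792.

\bibitem[Brofferio et al.(2024)]{BOS}
Brofferio, S., Oppelmayer, H. and Szarek, T. (2024). Unique ergodicity for random noninvertible maps on an interval. arXiv:2401.12361.

\bibitem[Bugeaud(1993)]{Bugeaud}
Bugeaud, Y. (1993). Dynamique de certaines applications contractantes, lin\'eaires par morceaux, sur $[0,1)$. \emph{C. R. Acad. Sci. Paris S\'er. I} 317, 575--578.

\bibitem[Diaconis and Freedman(1999)]{DiF}
Diaconis, P. and Freedman, D. (1999). Iterated random functions. \emph{SIAM Rev.} 41, 45--76.

\bibitem[Douc et al.(2013)]{DDM}
Douc, R., Doukhan, P. and Moulines, E. (2013). Ergodicity of observation-driven time series models and consistency of the maximum likelihood estimator. \emph{Stochastic Process. Appl.} 123, 2620--2647.

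\bibitem[Doukhan and Neumann(2019)]{DN}
Doukhan, P. and Neumann, M. H. (2019). Absolute regularity of semi-contractive GARCH-type processes. \emph{J. Appl. Probab.} 56, 91--115.

\bibitem[Doukhan et al.(2020)]{DNT}
Doukhan, P., Neumann, M. H. and Truquet, L. (2020). Stationarity and ergodic properties for some observation-driven models in random environments. arXiv:2007.07623.

\bibitem[Dubins and Freedman(1966)]{DF}
Dubins, L. E. and Freedman, D. A. (1966). Invariant probabilities for certain Markov processes. \emph{Ann. Math. Statist.} 37, 837--848.

\bibitem[Ferland et al.(2006)]{FLO}
Ferland, R., Latour, A. and Oraichi, D. (2006). Integer-valued GARCH process. \emph{J. Time Ser. Anal.} 27, 923--942.

\bibitem[Fokianos et al.(2009)]{FRT}
Fokianos, K., Rahbek, A. and Tj{\o}stheim, D. (2009). Poisson autoregression. \emph{J. Amer. Statist. Assoc.} 104, 1430--1439.

\bibitem[Hofbauer(1979)]{Hofbauer}
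Hofbauer, F. (1979). On intrinsic ergodicity of piecewise monotonic transformations with positive entropy. \emph{Israel J. Math.} 34, 213--237.

\bibitem[Laurent and Nogueira(2018)]{LN}
Laurent, M. and Nogueira, A. (2018). Rotation number of contracted rotations. \emph{J. Mod. Dyn.} 12, 175--191.

\bibitem[Lu and Zhu(2026)]{LZ}
Lu, Y. and Zhu, F. (2026). Stationary unit roots and inference in softplus INGARCH models. arXiv:2610.19421.

\bibitem[Ma et al.(2025)]{MLT}
Ma, X., Li, D. and Tong, H. (2025). Modelling time series of counts with hysteresis. arXiv:2509.15508.

\bibitem[Neumann(2011)]{Neumann}
Neumann, M. H. (2011). Absolute regularity and ergodicity of Poisson count processes. \emph{Bernoulli} 17, 1268--1284.

\bibitem[Nogueira et al.(2018)]{NPR}
Nogueira, A., Pires, B. and Rosales, R. A. (2018). Topological dynamics of piecewise $\lambda$-affine maps. \emph{Ergodic Theory Dynam. Systems} 38, 1876--1893.

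\bibitem[Tong(1990)]{Tong}
Tong, H. (1990). \emph{Non-linear Time Series: A Dynamical System Approach}. Oxford University Press.

\bibitem[Wang et al.(2014)]{WLYDL}
Wang, C., Liu, H., Yao, J.-F., Davis, R. A. and Li, W. K. (2014). Self-excited threshold Poisson autoregression. \emph{J. Amer. Statist. Assoc.} 109, 777--787. arXiv:1307.4626.

\bibitem[Woodard et al.(2011)]{WMH}
Woodard, D. B., Matteson, D. S. and Henderson, S. G. (2011). Stationarity of generalized autoregressive moving average models. \emph{Electron. J. Stat.} 5, 800--828.

\end{thebibliography}
\end{document}
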